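# Thermal Min-Max Games without the Replica Trick: A Short Proof of the Saddle-Point Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thermal min-max game is a zero-sum game in which each player samples a mixed strategy at a temperature of their own. For Gaussian payoffs, Ichikawa used nested replicas to predict that the typical free energy is a stationary value of an explicit function of twelve variables. We prove this formula for all temperatures, aspect ratios and payoff strengths, with no ansatz. After four auxiliary parameters are added, log-concavity makes the gradient of the free energy Lipschitz, uniformly in the size of the game. Gronwall's inequality then shows that this gradient is constant along straight lines. Following a line forward gives the formula, and following one backward produces the stationary point.

## 1 Introduction

Matrix games with random payoffs are a basic model of competition between players who have many options. Ichikawa [1] introduced a version with bounded rationality. The maximizer answers the minimizer with a Boltzmann distribution, and the minimizer samples from a second Boltzmann distribution built on the resulting soft maximum. The main result of [1], Claim 5.1, is a saddle-point formula for the free energy of this game.

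However, that formula is conditional. Its derivation assumes a replica-symmetric structure for one player and a one-step broken structure for the other. It also continues two integer replica numbers, one to zero and one to a negative value. We know of no earlier proof.

A second difficulty is that the rigorous theory of log-concave perceptrons does not apply directly. The game has no quadratic confinement, and its inner integral does not factorize. The proofs for such perceptrons also use cavity equations with a uniqueness hypothesis, or an upper bound based on replica symmetry breaking (Section 5).

This paper gives a direct proof. It rests on one covariance estimate, Gronwall's inequality, and a bound on the Euclidean norms of the strategies.

**Contributions.**

- **The saddle-point formula, unconditionally.** The limiting free energy exists, a saddle point exists, and every saddle point gives the limit. The payoff formula of [1] follows.
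- **One argument in place of two matching bounds.** We need no cavity computation, perturbation, cascade or truncation, and no uniqueness for the saddle-point equations.

## 2 Problem Setting

**Scaled Game.** The strategy sets are
$$\mathcal X_N=\Big\{x\in[0,\infty)^N:\sum_i x_i=N\Big\},\qquad \mathcal Y_M=\Big\{y\in[0,\infty)^M:\sum_j y_j=M\Big\}.$$
As in [1], $\mathcal X_N$ carries the measure $dx=\delta(N-\sum_i x_i)\prod_i dx_i$, and likewise for $\mathcal Y_M$. The payoff is $E(x,y)=\sqrt{\sigma/L}\,x^\top Cy$, where $L=\sqrt{NM}$ and $C$ has independent standard Gaussian entries. We let $N,M\to\infty$ with $N/M=\gamma$. If only $N/M\to\gamma$, the proofs change by $o(1)$ terms.

**Typical Free Energy.** Fix $\beta_{\max},\beta_{\min}>0$ and put $k=-\beta_{\min}/\beta_{\max}$. The quantity of interest is
$$\nu=-\lim_{L\to\infty}\frac{\mathbb E\log Z(C)}{\beta_{\min}L},\qquad Z(C)=\int_{\mathcal X_N}\Big(\int_{\mathcal Y_M}e^{\beta_{\max}E(x,y)}dy\Big)^k dx. \tag{1}$$

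**Notation.** Set
$$\kappa=-k>0,\qquad \alpha=1/\gamma,\qquad s=\sigma\beta_{\max}^2\sqrt\gamma,\qquad G=C^\top/\sqrt N,\qquad Y(w)=\int_{\mathcal Y_M}e^{w\cdot y}dy.$$
Then $Z(C)=\int_{\mathcal X_N}Y(\sqrt s\,Gx)^{-\kappa}dx$. The function $\log Y$ is convex, and its gradient $y(w)=\nabla\log Y(w)$ lies in $\mathcal Y_M$. We write $|\cdot|$ for the Euclidean norm, $h_\pm=\max(\pm h,0)$, and $Dz$, $D\eta$ for the standard Gaussian measure on $\mathbb R$. The positive constants $K,c$ do not depend on $N$ and may change from line to line.

## 3 Hamilton–Jacobi Framework for Thermal Min-Max Games

Let $z\in\mathbb R^N$ and $\zeta,\eta\in\mathbb R^M$ be standard Gaussian vectors, independent of each other and of $G$. For $t\ge0$ and $\theta=(a,b,r,\lambda)\in[0,\infty)^4$, define
$$Z_N(t,\theta)=\int_{\mathcal X_N}e^{-\lambda|x|^2/2+\sqrt r\,z\cdot x}\;\mathbb E_\eta\, Y\big(\sqrt t\,Gx+\sqrt a\,\zeta+\sqrt b\,\eta\big)^{-\kappa}dx,\qquad F_N=\frac1N\mathbb E\log Z_N. \tag{2}$$
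The game is the point $(t,\theta)=(s,0)$. At $t=0$ the two players decouple.

Write $\nabla F_N$ for the gradient in $\theta$, and introduce the quadratic form
$$H(p)=2\,(p_rp_b-p_ap_r-p_ap_\lambda),\qquad p=(p_a,p_b,p_r,p_\lambda).$$
For $\theta\in(0,\infty)^4$ we show that
$$\partial_tF_N=H(\nabla F_N)+O(1/N),$$
and that $\nabla F_N$ is locally Lipschitz, uniformly in $N$. It follows that $\nabla F_N$ stays asymptotically equal to $p$ along the line $\theta_0-t\nabla H(p)$ once it equals $p$ at one time.

The saddle-point equations of [1] say exactly that such a line starts from the decoupled model at time $0$ and reaches $\theta=0$ at time $s$. The endpoint $\theta=0$ needs one further estimate. It holds because thermal play is an approximate equilibrium, and a strategy of large Euclidean norm can be exploited by the opponent.

## 4 Typical Behavior in Gaussian Thermal Games

The function proposed in [1] depends on
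$$\Theta=(Q_x,q_x,Q_y,q_0,q_1,m_x,m_y,\hat Q_x,\hat\chi_x,\hat Q_y,\hat\chi_0,\hat\chi_1),$$
where $\hat Q_x,\hat\chi_x,\hat\chi_0,\hat\chi_1>0$. It is
$$\begin{aligned}
g(\Theta)={}&\frac{\sigma\beta_{\max}^2}{2}\big(kQ_xQ_y+k(k-1)Q_xq_1-k^2q_xq_0\big)+\frac{\sqrt\gamma}{2}\big(\hat Q_xQ_x-\hat\chi_x(Q_x-q_x)\big)\\
&+\frac{1}{2\sqrt\gamma}\Big(k\hat Q_yQ_y-k(\hat\chi_0+\hat\chi_1)\big(Q_y+(k-1)q_1\big)+k^2\hat\chi_0q_0\Big)-\sqrt\gamma\,m_x-\frac{k\,m_y}{\sqrt\gamma}\\
&+\sqrt\gamma\int Dz\log Z_x+\frac1{\sqrt\gamma}\int Dz\log\int D\eta\,Z_y^{\,k},
\end{aligned}$$
with
$$Z_x=\int_0^\infty e^{-\hat Q_xx^2/2+(m_x+\sqrt{\hat\chi_x}z)x}dx,\qquad Z_y=\int_0^\infty e^{-\hat Q_yy^2/2+(m_y+\sqrt{\hat\chi_0}z+\sqrt{\hat\chi_1}\eta)y}dy,$$
and the convention $\infty^k=0$.

Stationarity in $Q_y$ and $q_1$ forces $\hat Q_y=0$, because
$$\partial_{Q_y}g-\frac{\partial_{q_1}g}{k-1}=\frac{k\hat Q_y}{2\sqrt\gamma}.$$
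This value lies on the boundary of the domain of $g$, since $Z_y\equiv\infty$ for $\hat Q_y<0$. We therefore call $\Theta$ a *saddle point* if $\hat Q_y=0$ and the derivatives of $g$ in the other eleven variables vanish. Proposition 4.2 treats the remaining one-sided derivative.

**Theorem 4.1** (Claim 5.1 of [1]). *Let $\sigma,\gamma,\beta_{\max},\beta_{\min}>0$. The limit (1) exists, $g$ has a saddle point, and every saddle point $\Theta$ satisfies*
$$\nu=-\frac{g(\Theta)}{\beta_{\min}}.$$

When $\hat Q_y=0$, the variables $Q_y$ and $q_1$ enter $g$ only through $Q_y+(k-1)q_1$. Saddle points thus come in lines, on which $g$ is constant and $Q_y$ is arbitrary. The twelfth equation only selects $Q_y$.

**Proposition 4.2.** *At a saddle point, the right derivative of $g$ in $\hat Q_y$ is $\kappa(J-Q_y)/(2\sqrt\gamma)$, where*
$$J=\int Dz\,\frac{\int D\eta\;2h_-^{\kappa-2}\mathbf 1_{\{h<0\}}}{\int D\eta\;h_-^{\kappa}},\qquad h=m_y+\sqrt{\hat\chi_0}\,z+\sqrt{\hat\chi_1}\,\eta .$$
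*Moreover, $J<\infty$ if and only if $\beta_{\min}>\beta_{\max}$.*

For $\beta_{\min}>\beta_{\max}$, the choice $Q_y=J$ therefore solves all twelve equations. For $\beta_{\min}\le\beta_{\max}$, the twelfth equation reads $Q_y=\infty$. No finite point then solves all twelve, and the claim has to be understood as in Theorem 4.1.

**Proposition 4.3** (Proposition 5.3 of [1]). *Let $\langle E\rangle$ be the mean payoff when $x$ and then $y$ are drawn from the two Boltzmann distributions in (1). At every saddle point,*
$$\lim_{L\to\infty}\frac{\mathbb E\langle E\rangle}{L}=\sigma\beta_{\max}\big(Q_xQ_y+(k-1)Q_xq_1-kq_xq_0\big).$$

Appendix A proves the theorem. Appendix B proves the two propositions, which the theorem does not use. Appendix C states the classical inequalities that we need.

## 5 Related Work

**Random Matrix Games.** Berg and Engel [2] analyzed perfectly rational Gaussian games by the replica method. Cosson and Massoulié [3] applied Gordon's inequality to the value of such games. We use that inequality only for a rough bound.

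**Log-Concave Perceptrons.** The use of the Brascamp–Lieb inequality to concentrate overlaps goes back to Shcherbina and Tirozzi [4] and was developed by Talagrand [5]. Barbier, Chen, Panchenko and Sáenz [6] gave a shorter cavity analysis, assuming that the fixed-point equations have a unique solution.

The closest works are those of Camilli, Contucci and Mingione [7] and of Camilli, Contucci, Gerace and Mingione [8]. They remove the uniqueness assumption for smooth, separable, quadratically confined models. Their lower bound is an adaptive interpolation. Their upper bound fixes the radius and uses Ruelle cascades, Ghirlanda–Guerra identities and synchronization.

The four parameters in (2), the sign obtained from Prékopa's theorem, and the combination of the Brascamp–Lieb and Poincaré inequalities all appear in [7]. That paper also controls the gradient of the free energy uniformly in $N$, and uses this together with cavity equations. Here such control, fed into Gronwall's inequality, replaces both bounds. We also integrate over the field $w$ as a spin, so that the overlaps are quadratic polynomials and no bounds on higher derivatives of $\log Y$ are needed.

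**Hamilton–Jacobi Methods.** Straight characteristics for replica-symmetric free energies are due to Guerra [9]. The view of the limit as a critical value of a Hopf functional is developed by Dominguez and Mourrat [10], and Chen and Mourrat [11] apply Hamilton–Jacobi equations to perceptrons. Constancy of the gradient along characteristics is classical for regular solutions. Lemma A.2 is a finite-$N$ form of it.

## 6 Conclusion

The finite-temperature formula of [1] holds for all parameters without a replica ansatz. The proof identifies its saddle points with the characteristics that end at the original game. We do not claim that the characteristic is unique, and we do not treat the separate zero-temperature statement of [1].

## Appendix A Derivation

### A.1 Saddle points as characteristics

Put $\hat Q_y=0$ and $\theta=(a,b,r,\lambda)=(\hat\chi_0,\hat\chi_1,\hat\chi_x,\hat Q_x)$. Map the five overlaps linearly onto $p\in\mathbb R^4$ by
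$$2p_\lambda=-Q_x,\qquad 2p_r=Q_x-q_x,\qquad 2p_b=\alpha k\big(Q_y+(k-1)q_1\big),\qquad 2p_a=2p_b-\alpha k^2q_0 .$$
Substitution gives
$$2H(p)=\alpha k\big(Q_xQ_y+(k-1)Q_xq_1-kq_xq_0\big),\qquad \frac{g}{\sqrt\gamma}=sH(p)-\theta\cdot p+\Psi(\theta,m_x,m_y), \tag{3}$$
where
$$\Psi=\Big[\int Dz\log Z_x-m_x\Big]+\alpha\Big[\kappa m_y+\int Dz\,u(m_y+\sqrt a\,z)\Big],\qquad u(h)=\log\int D\eta\,(h+\sqrt b\,\eta)_-^\kappa .$$

Let $\langle\cdot\rangle_z$ denote the one-site law normalized by $Z_x$. The $m_x$-derivative of the first bracket is $\int Dz\langle x\rangle_z-1$. It increases from $-1$ to $\infty$, with positive slope.

The function $u$ is concave by Fact C.1. It behaves like $\kappa\log|h|$ at $-\infty$ and like $-h^2/(2b)$ at $+\infty$. So the $m_y$-derivative of the second bracket decreases from $\kappa$ to $-\infty$, with negative slope.

Each bracket therefore has a unique, nondegenerate critical point. Hence
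$$\psi(\theta)=\min_{m_x}\max_{m_y}\Psi$$
is $C^1$ on $(0,\infty)^4$, and $\nabla\psi=\nabla_\theta\Psi$ at that point. By (3), saddle points correspond to solutions $\theta\in(0,\infty)^4$ of
$$\theta=s\nabla H(p),\qquad p=\nabla\psi(\theta). \tag{4}$$
Since $p\cdot\nabla H(p)=2H(p)$, every saddle point satisfies
$$g/\sqrt\gamma=\psi(\theta)-sH(p). \tag{5}$$

### A.2 Overlaps and Gaussian average

Let $\theta\in(0,\infty)^4$. Use the argument $w$ of $Y$ as an integration variable in (2), and write $v=(x,w)$. Then $Z_N=(2\pi b)^{-M/2}\int_{\mathcal X_N\times\mathbb R^M}e^{-V}$, where
$$V=\frac\lambda2|x|^2-\sqrt r\,z\cdot x+\frac b2|\xi|^2+\kappa\log Y(w),\qquad \xi=\frac{w-\sqrt t\,Gx-\sqrt a\,\zeta}{b}.$$
Let $\langle\cdot\rangle$ be the average over independent samples $v^1,v^2$ from the density proportional to $e^{-V}$. Define
$$R_{11}=\frac{|x^1|^2}N,\quad R_{12}=\frac{x^1\cdot x^2}N,\quad S_{11}=\frac{|\xi^1|^2-M/b}N,\quad S_{12}=\frac{\xi^1\cdot\xi^2}N .$$

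Differentiate directly in $b$ and $\lambda$, and use Gaussian integration by parts for $a$, $r$ and $t$. This gives
$$2\nabla F_N=\mathbb E\big\langle(S_{11}-S_{12},\ S_{11},\ R_{11}-R_{12},\ -R_{11})\big\rangle,\qquad 2\partial_tF_N=\mathbb E\langle R_{11}S_{11}-R_{12}S_{12}\rangle. \tag{6}$$
For example, the second derivative of $\log Z_N$ in the entry $\sqrt t\,G_{ji}$ is $\langle(\xi_j^2-1/b)x_i^2\rangle-\langle\xi_jx_i\rangle^2$, and summing over $i,j$ gives the last formula. From (6),
$$\begin{aligned}2H(\nabla F_N)&=\mathbb E\langle R_{11}\rangle\,\mathbb E\langle S_{11}\rangle-\mathbb E\langle R_{12}\rangle\,\mathbb E\langle S_{12}\rangle,\\ \nabla H(\nabla F_N)&=\mathbb E\big\langle(R_{12},\ R_{11}-R_{12},\ S_{12},\ S_{12}-S_{11})\big\rangle.\end{aligned} \tag{7}$$

Put $\bar x=\langle x\rangle\in\mathcal X_N$ and $\bar y=\langle y(w)\rangle\in\mathcal Y_M$. Since $\langle\nabla_wV\rangle=0$, we have $\langle\xi\rangle=-\kappa\bar y$. Therefore
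$$\begin{gathered}\langle R_{12}\rangle=\frac{|\bar x|^2}N\ge1,\qquad \langle S_{12}\rangle=\frac{\kappa^2|\bar y|^2}N\ge\alpha\kappa^2,\\ \langle R_{11}-R_{12}\rangle\ge0,\qquad \langle S_{12}-S_{11}\rangle\ge0.\end{gathered} \tag{8}$$
For the last inequality, $N\langle S_{11}-S_{12}\rangle$ is the Laplacian of $\log Z_N$ in the vector $\sqrt a\,\zeta$, and $\log Z_N$ is concave in that vector by Fact C.1.

Finally, before integration by parts, $2\partial_aF_N=\mathbb E\,\zeta\cdot\langle\xi\rangle/(N\sqrt a)$. By Cauchy–Schwarz,
$$|2\partial_aF_N|\le\sqrt{\alpha\,\mathbb E\langle S_{12}\rangle/a}. \tag{9}$$

### A.3 The gradient is constant along lines

**Lemma A.1.** *On each compact convex subset of $[0,\infty)\times(0,\infty)^4$, the gradient $\nabla F_N$ is bounded and Lipschitz in $\theta$, uniformly in $N$. On the same set,*
$$|\partial_tF_N-H(\nabla F_N)|\le K/N,\qquad \operatorname{Var}(N^{-1}\log Z_N)\le K/N .$$

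*Proof.* Let $\Lambda$ denote any polynomial bound in $\|G\|_{\rm op}$, $|z|/\sqrt N$ and $|\zeta|/\sqrt N$ whose coefficients do not depend on $N$. All moments of $\Lambda$ are bounded uniformly in $N$.

The Hessian of $V$ dominates the quadratic form $\lambda|x|^2+|w-\sqrt t\,Gx|^2/b$. Hence $\nabla^2V\ge1/\Lambda$. At $v_0=(\mathbf 1,0)$ we have $|\nabla V(v_0)|\le\Lambda\sqrt N$, because $y(0)=\mathbf 1$. Fact C.3 and strong convexity give
$$\langle|v-v_0|^2\rangle/\Lambda\le N+M+\Lambda\sqrt N\,\langle|v-v_0|\rangle,$$
so $\langle|v|^2\rangle\le\Lambda N$.

Call a polynomial $P$ in $\mathbf v=(v^1,v^2)$ *tame* if
$$P=\mathbf v\cdot A_2\mathbf v+\sqrt N\,A_1\cdot\mathbf v+NA_0,\qquad \|A_2\|_{\rm op},\ |A_1|,\ |A_0|\le\Lambda .$$
By the moment bound and Fact C.2, a tame polynomial satisfies
$$\langle|P|\rangle\le\Lambda N,\qquad \operatorname{Var}_{\langle\cdot\rangle}P\le\Lambda\langle|\nabla P|^2\rangle\le\Lambda N. \tag{10}$$

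Let $O$ be one of the four overlaps. Let a dot denote differentiation in a Euclidean unit direction of the data $(\theta,G,z/\sqrt N,\zeta/\sqrt N)$, with $v$ fixed. Then $NO$, $N\dot O$ and $\dot V$ are tame, since the term $\kappa\log Y(w)$ does not depend on the data. The derivative of $\langle O\rangle$ in this direction is
$$\langle\dot O\rangle-\operatorname{Cov}_{\langle\cdot\rangle}\big(O,\ \dot V(v^1)+\dot V(v^2)\big).$$
By (10), its absolute value is at most $\Lambda+\sqrt{(\Lambda/N)(\Lambda N)}\le\Lambda$.

Directions in $\theta$ now give the Lipschitz bound, through (6). Boundedness follows from (10).

The remaining data are independent Gaussians of variance $1/N$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\langle O\rangle\le K/N$. Together with (10), each overlap has variance at most $K/N$ under $\mathbb E\langle\cdot\rangle$. Comparing (6) with (7) gives the estimate on $\partial_tF_N$.

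The last claim follows from the Poincaré inequality and $|\langle\dot V\rangle|/N\le\Lambda$. ∎

**Lemma A.2.** *Let $p\in\mathbb R^4$, and suppose that $\theta_t=\theta_0-t\nabla H(p)$ lies in $(0,\infty)^4$ for all $t\in[0,T]$. Suppose that, along some sequence of $N$, $\nabla F_N(t,\theta_t)\to p$ for one $t\in[0,T]$. Then along that sequence the convergence holds uniformly in $t$, and*
$$F_N(T,\theta_T)-F_N(0,\theta_0)\to-TH(p).$$

*Proof.* Put $\Delta(t)=\nabla F_N(t,\theta_t)-p$. Since $H$ is quadratic,
$$H(q)-\nabla H(p)\cdot q=H(q-p)-H(p).$$
For a fixed vector $e$ with $|e|\le N^{-1/2}$, Lemma A.1 therefore gives
$$\begin{aligned}\frac d{dt}F_N(t,\theta_t+e)&=H\big(\Delta(t)+O(N^{-1/2})\big)-H(p)+O(N^{-1})\\&=H(\Delta(t))-H(p)+O\big(N^{-1/2}|\Delta(t)|+N^{-1}\big).\end{aligned} \tag{11}$$
Take $e$ to be $N^{-1/2}$ times a coordinate vector. Subtract the case $e=0$, multiply by $\sqrt N$, and integrate in time. The difference quotient $\sqrt N\,[F_N(t,\theta_t+e)-F_N(t,\theta_t)]$ is within $O(N^{-1/2})$ of the corresponding partial derivative. Hence, for $t_0,t\in[0,T]$,
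$$|\Delta(t)|\le|\Delta(t_0)|+K\Big|\int_{t_0}^t|\Delta(t')|\,dt'\Big|+KN^{-1/2}.$$
Gronwall's inequality gives the first claim. Integrating (11) with $e=0$ gives the second. ∎

### A.4 The decoupled model

**Lemma A.3.** *For $\theta\in(0,\infty)^4$, we have $F_N(0,\theta)\to\psi(\theta)$ and $\nabla F_N(0,\theta)\to\nabla\psi(\theta)$.*

*Proof.* By Lemma A.1, it suffices to show that $N^{-1}\log Z_N(0,\theta)\to\psi(\theta)$ almost surely. The variance bound then gives convergence of the means, and the uniform Lipschitz bound gives convergence of the gradients. At $t=0$, (2) is a product of two factors.

Both use the following identity. For log-concave functions $f_1,\dots,f_n$ on $[0,\infty)$ and any $m$ at which the integrals converge,
$$\int_{\mathcal X_n}\prod_if_i(x_i)\,dx=\rho_m(n)\;e^{-nm}\prod_i\int_0^\infty f_i(x)e^{mx}dx. \tag{12}$$
Here $\rho_m$ is the density of a sum of independent variables with densities proportional to $f_i(x)e^{mx}$. Choose $m$ to minimize the expression that multiplies $\rho_m(n)$. The sum then has mean $n$. By Facts C.1 and C.4, $\rho_m(n)$ is comparable to the inverse of its standard deviation.

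*The $x$-factor.* Take $f_i(x)=e^{-\lambda x^2/2+\sqrt r z_ix}$. After taking logarithms and dividing by $N$, the expression being minimized is convex in $m$. By the law of large numbers it converges to the first bracket of $\Psi$. Convexity gives convergence of the minimum and of the minimizer.

The variance of the sum is at most $N/\lambda$, by Fact C.2. It is at least the variance of the first summand, which has a positive limit. Thus $\log\rho_m(N)=O(\log N)$, and this factor contributes the minimum of the first bracket.

*The $y$-factor.* Take $f_j(y)=e^{w_jy}$. The summands are exponential variables whose means add up to $M$, so the variance of the sum lies in $[M,M^2]$. Hence, uniformly in $w$,
$$Y(w)^{-\kappa}=M^{O(1)}\max_m\phi(m,w),\qquad \phi(m,w)=e^{\kappa Mm}\prod_j(m+w_j)_-^\kappa .$$
The product is nonincreasing in $m$, so integrating to the left of the maximizer gives $\max_m\phi\le\kappa M\int\phi\,dm$. For $w=\sqrt a\,\zeta+\sqrt b\,\eta$,
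$$\mathbb E_\eta\phi=e^{M\ell_M(m)},\qquad \ell_M(m)=\kappa m+\frac1M\sum_ju(m+\sqrt a\,\zeta_j).$$
Consequently,
$$\max_me^{M\ell_M(m)}\le\mathbb E_\eta\max_m\phi\le\kappa M\int e^{M\ell_M(m)}dm .$$
The concave functions $\ell_M$ converge almost surely to the second bracket of $\Psi$, call it $\ell$, which tends to $-\infty$ at both ends. Both bounds are therefore $e^{M\max\ell+o(M)}$. ∎

### A.5 Removing the auxiliary parameters

**Lemma A.4.** *For each $s>0$ there is $K$ such that, for $t\in[s/2,2s]$ and $\theta\in(0,1]^4$,*
$$\mathbb E\langle R_{11}\rangle+\mathbb E\langle S_{12}\rangle\le K .$$

*Proof.* Let $\mathcal X^\circ$ and $\mathcal Y^\circ$ be the sets of strategies whose coordinates are all at most $3$.

*A strategy of large norm can be exploited.* We claim that there is a random variable $D\ge0$, with $\mathbb ED^2\le K$, such that for all $x\in\mathcal X_N$ and $y\in\mathcal Y_M$,
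$$\begin{aligned}\max_{y_0\in\mathcal Y^\circ}\big(\kappa\sqrt t\,y_0\cdot Gx\big)-\sqrt r\,z\cdot x&\ge c\sqrt N|x|-DN,\\ \max_{x_0\in\mathcal X^\circ}\big(-\kappa\sqrt t\,y\cdot Gx_0\big)-\kappa\sqrt a\,\zeta\cdot y&\ge c\sqrt N|y|-DN.\end{aligned} \tag{13}$$
The two lines have the same proof, with $-G^\top$ in place of $G$, so we treat the first.

Apply Fact C.5, conditionally on $z$, to the left side minus $c\sqrt N|x|$. In the auxiliary problem, split the $M$ coordinates into $\lfloor M/2\rfloor$ disjoint pairs. Let $y_0$ put mass $M/\lfloor M/2\rfloor\le3$ on the coordinate of each pair where $\omega$ is larger. Then $|y_0|$ is deterministic, and the auxiliary objective equals
$$(A-c)\sqrt N|x|+\tilde z\cdot x,\qquad A=\frac{\kappa\sqrt t\,\omega\cdot y_0}N,\qquad \tilde z=\frac{\kappa\sqrt t\,|y_0|}{\sqrt N}\,\omega'-\sqrt r\,z .$$
Here $\mathbb EA=\alpha\kappa\sqrt{t/\pi}\ge2c$ for small $c$, and $\operatorname{Var}A\le K/N$. The coordinates of $\tilde z$ are i.i.d. centered Gaussians of bounded variance. Choose a constant $c_1>0$ with $\mathbb E(\tilde z_1+c_1)_-^2\le c^2$. On $\mathcal X_N$,
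$$\tilde z\cdot x\ge-c_1N-|(\tilde z+c_1\mathbf 1)_-|\,|x| .$$
The variable $B=A-c-|(\tilde z+c_1\mathbf 1)_-|/\sqrt N$ has nonnegative mean, and its variance is at most $K/N$ by the Poincaré inequality. Since $|x|\le N$, the auxiliary objective is at least $-N(c_1+\sqrt NB_-)$.

The smallest admissible $D$ thus satisfies $\mathbb P(D>\tau)\le2\,\mathbb P(c_1+\sqrt NB_-\ge\tau)$ for all $\tau>0$. This gives $\mathbb ED^2\le K$.

*Thermal play is an approximate equilibrium.* Let $y_0$ and $x_0$ attain the maxima in (13) for $x=\bar x$ and $y=\bar y$. Put $w_0=\sqrt t\,Gx_0+\sqrt a\,\zeta$. Fact C.3, applied to $V$ at $(x_0,w_0)$, gives
$$\big\langle(\lambda x-\sqrt r\,z)\cdot(x-x_0)+b|\xi|^2+\kappa\,y(w)\cdot(w-w_0)\big\rangle\le N+M .$$
Applied to the density proportional to $e^{w\cdot y}$ on $\mathcal Y_M$, it gives
$$y(w)\cdot w\ge y_0\cdot w-M=y_0\cdot(\sqrt t\,Gx+\sqrt a\,\zeta+b\xi)-M .$$
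Combining the two, the sum of the left sides of (13) at $(\bar x,\bar y)$ is at most
$$N+(1+\kappa)M-\sqrt r\,z\cdot x_0-\kappa\sqrt a\,\zeta\cdot y_0-\big\langle\lambda\,x\cdot(x-x_0)+b\,\xi\cdot(\xi+\kappa y_0)\big\rangle .$$
The quantity inside the last bracket is at least $-(|x_0|^2+\kappa^2|y_0|^2)/4$, and $|x_0|+|y_0|\le K\sqrt N$. Hence
$$|\bar x|+|\bar y|\le K\big((1+D)\sqrt N+|z|+|\zeta|\big).$$
Each $x_i$ is nonnegative with a log-concave law, so $\langle|x|^2\rangle\le2|\bar x|^2$ by Fact C.4. The lemma follows from (8). ∎

**Lemma A.5.** *For each $s>0$ and $\theta\in(0,\infty)^4$ there is $K$ such that, for all small $\varepsilon>0$,*
$$\limsup_{N\to\infty}\big|F_N((1-\varepsilon)s,\varepsilon\theta)-F_N(s,0)\big|\le K\sqrt\varepsilon .$$

*Proof.* In the region of Lemma A.4, equations (6), (8) and (9) give
$$|\partial_rF_N|+|\partial_\lambda F_N|\le K,\qquad |\partial_aF_N|+|\partial_bF_N|\le K/\sqrt a .$$
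Hence also $|H(\nabla F_N)|\le K/\sqrt a$.

First move from $((1-\varepsilon)s,\varepsilon\theta)$ to $(s,\varepsilon\theta)$. By Lemma A.1, this changes $F_N$ by at most $K\sqrt\varepsilon+o(1)$.

Then move along the segment to $(s,0)$. For fixed $N$, the function $F_N$ is continuous at that point, because $|x|\le N$ and $\log Y$ is $M$-Lipschitz. The change along the segment is therefore at most $\int_0^\varepsilon K\tau^{-1/2}d\tau=2K\sqrt\varepsilon$. ∎

### A.6 Proof of Theorem 4.1

**Forward: every saddle point gives the limit.** Let $(\theta,p)$ solve (4). The line $\theta_t=\theta-t\nabla H(p)=(1-t/s)\theta$ stays in $(0,\infty)^4$ for $t<s$. By Lemma A.3, $\nabla F_N(0,\theta)\to p$. Lemmas A.2 and A.3 give
$$F_N((1-\varepsilon)s,\varepsilon\theta)\to\psi(\theta)-(1-\varepsilon)sH(p).$$
Let $\varepsilon\downarrow0$ and use Lemma A.5 and (5). We obtain $F_N(s,0)\to g/\sqrt\gamma$. Since $N/L=\sqrt\gamma$, this is $\nu=-g/\beta_{\min}$.

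**Backward: a saddle point exists.** For $\varepsilon\in(0,1]$, let $p^\varepsilon$ be a limit point of $\nabla F_N(s,\varepsilon\mathbf 1)$, and put
$$\theta^\varepsilon=(a,b,r,\lambda)=\varepsilon\mathbf 1+s\nabla H(p^\varepsilon).$$
By (7) and (8), $\nabla H(p^\varepsilon)$ has nonnegative coordinates. So the line from $\theta^\varepsilon$ to $\varepsilon\mathbf 1$ lies in $(0,\infty)^4$. Lemmas A.2 and A.3 give $p^\varepsilon=\nabla\psi(\theta^\varepsilon)$.

It remains to show that $\theta^\varepsilon$ stays in a compact subset of $(0,\infty)^4$ as $\varepsilon\downarrow0$. Any limit point then solves (4). All constants below are independent of $\varepsilon$.

By (7), (8) and Lemma A.4,
$$s\le a\le K,\qquad s\alpha\kappa^2\le r\le K,\qquad b\le K,\qquad -p^\varepsilon_\lambda\le K,\qquad p^\varepsilon_b-p^\varepsilon_a\le K .$$
Passing to the limit in (9) at $(0,\theta^\varepsilon)$ gives $|p_a^\varepsilon|\le K$. Hence $\lambda=\varepsilon-2sp_a^\varepsilon\le K$.

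To bound $\lambda$ from below, put $h=m_x+\sqrt r\,z$ and $\mu(z)=\langle x\rangle_z$, with $m_x$ the minimizer of $\Psi$ at $\theta^\varepsilon$. Then
$$\int Dz\,\mu=1,\qquad \int Dz\,\mu^2\le\int Dz\,\langle x^2\rangle_z=-2p^\varepsilon_\lambda\le K .$$
Integration by parts on $[0,\infty)$ gives $\lambda\mu-h>0$ and $\lambda\langle x^2\rangle_z-h\mu=1$. Thus
$$h_+/\lambda\le\mu\le1/h_- .$$
If $m_x\to-\infty$ along a sequence of $\varepsilon$, then $\mu\to0$ pointwise while staying bounded in $L^2(Dz)$. This contradicts $\int Dz\,\mu=1$. So $m_x\ge-K$, and $\lambda\ge\int Dz\,h_+\ge c$.

Now $(r,\lambda)$ stays in a compact subset of $(0,\infty)^2$. The function $2\partial_r\psi=\int Dz\,(\langle x^2\rangle_z-\langle x\rangle_z^2)$ is positive, continuous, and depends only on $(r,\lambda)$. Therefore $b=\varepsilon+2s\,\partial_r\psi\ge c$. ∎

## Appendix B The Twelfth Equation and the Payoff

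### B.1 Proof of Proposition 4.2

Write $\varepsilon=\hat Q_y$, and define
$$W_\varepsilon(h)=\Big(\int_0^\infty e^{-\varepsilon y^2/2+hy}dy\Big)^{-\kappa},\qquad u_\varepsilon(h)=\log\int D\eta\,W_\varepsilon(h+\sqrt b\,\eta).$$
As $\varepsilon\downarrow0$, $W_\varepsilon$ decreases to $W_0=h_-^\kappa$. By the mean value theorem, it suffices to prove that
$$\partial_\varepsilon\int Dz\,u_\varepsilon=\iint Dz\,D\eta\;e^{-u_\varepsilon}\,\partial_\varepsilon W_\varepsilon\longrightarrow\frac{\kappa J}2 .$$
Here $u_\varepsilon$ is evaluated at $m_y+\sqrt a\,z$, and $W_\varepsilon$ at $m_y+\sqrt a\,z+\sqrt b\,\eta$.

For $\varepsilon>0$, let $\mu$ and $\tau^2$ be the mean and variance of the one-site law of $y$. Then
$$\partial_\varepsilon W_\varepsilon=\frac\kappa2(\mu^2+\tau^2)W_\varepsilon,\qquad W_\varepsilon''=(\kappa^2\mu^2-\kappa\tau^2)W_\varepsilon .$$
For $h\ne0$, these converge to $\kappa h_-^{\kappa-2}\mathbf 1_{\{h<0\}}$ and to $W_0''$, respectively.

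If $\kappa\le1$, then $J=\infty$, and Fatou's lemma gives the claim.

If $\kappa>1$, then $\tau\le\mu$ (Fact C.4) gives $0\le\partial_\varepsilon W_\varepsilon\le W''_\varepsilon/(\kappa-1)$. Moreover,
$$\iint Dz\,D\eta\;e^{-u_\varepsilon}W_\varepsilon''=\int Dz\,\big(u_\varepsilon''+(u_\varepsilon')^2\big).$$
This also holds at $\varepsilon=0$, because $W_0'$ is locally absolutely continuous. The derivatives $u_\varepsilon'$ and $u_\varepsilon''$ converge pointwise, and $-1/b\le u_\varepsilon''\le0$. So the right side converges to its finite value at $\varepsilon=0$. The generalized dominated convergence theorem gives the claim and $J<\infty$. ∎

### B.2 Proof of Proposition 4.3

Let $(\theta,p)$ solve (4), and put $\Gamma_N(\tau)=F_N(\tau^2s,0)$. Then $\mathbb E\langle E\rangle/L=-\sqrt\gamma\,\Gamma_N'(1)/\beta_{\min}$. By (3), we must show that $\Gamma_N'(1)\to2sH(p)$. Below, $|\tau-1|\le1/2$.

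The function $\tau^{N-1}Z_N(\tau^2s,0)$ is the integral of $Y(\sqrt s\,Gx)^{-\kappa}$ over $\tau\mathcal X_N$. By Fact C.1 it is log-concave in $\tau$, so
$$\Gamma_N(\tau)-\Gamma_N(1)\le\Gamma_N'(1)(\tau-1)+K(\tau-1)^2 .$$

Likewise, $\tau^{M-1}Y(\tau w)$ is log-concave in $\tau$. Integrals of log-convex functions are log-convex, so
$$\tau\mapsto F_N(\tau^2t,\tau^2a,\tau^2b,r,\lambda)-\kappa\,\frac{M-1}{N}\log\tau$$
is convex at every base point. Take the base point $((1-\varepsilon)s,\varepsilon\theta)$. By Lemmas A.1–A.3, the $\tau$-derivative of the first term at $\tau=1$ converges to $2sH(p)+O(\varepsilon)$. Use the tangent-line inequality, let $N\to\infty$, and then let $\varepsilon\downarrow0$ by Lemma A.5. This gives
$$\liminf_{N\to\infty}\big[\Gamma_N(\tau)-\Gamma_N(1)\big]\ge2sH(p)(\tau-1)-K(\tau-1)^2 .$$
Compare the two bounds and let $\tau\to1$ from both sides. ∎

## Appendix C Mathematical Preliminaries

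Gradients and volumes on a convex set are taken in its affine hull.

**Fact C.1** (Prékopa [12]). Marginals of log-concave functions are log-concave. In particular, so are convolutions of log-concave densities.

**Fact C.2** (Brascamp–Lieb [13]). If a probability density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\ge\delta>0$, then $\operatorname{Var}f\le\delta^{-1}\langle|\nabla f|^2\rangle$. This includes the Gaussian Poincaré inequality.

**Fact C.3.** Let $\Omega$ be an $n$-dimensional convex polyhedron, and let $v_0\in\Omega$. If $V$ is smooth and $e^{-V}$ has Gaussian decay on $\Omega$, then
$$\langle(v-v_0)\cdot\nabla V\rangle\le n .$$
This is the divergence theorem for the field $(v-v_0)e^{-V}$, whose outward flux is nonnegative by convexity of $\Omega$.

**Fact C.4.** Let $\rho$ be a log-concave probability density on $\mathbb R$ with mean $\mu$ and variance $\tau^2$. Then $1/8\le\tau\rho(\mu)\le1$ [14]. If $\rho$ is supported on $[0,\infty)$, then $\tau\le\mu$ [15].

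**Fact C.5** (Gordon [16], in the form of [17]). Let $\mathcal X\subset\mathbb R^N$ and $\mathcal Y\subset\mathbb R^M$ be compact, and let $f$ be continuous on $\mathcal X\times\mathcal Y$. Let $G$ have independent $\mathcal N(0,1/N)$ entries, and let $\omega\in\mathbb R^M$ and $\omega'\in\mathbb R^N$ be independent standard Gaussian vectors. For every real $\tau$,
$$\mathbb P\Big(\min_{x}\max_{y}\,[\,y\cdot Gx+f(x,y)\,]<\tau\Big)\le2\,\mathbb P\Big(\min_x\max_y\Big[\frac{|x|\,\omega\cdot y+|y|\,\omega'\cdot x}{\sqrt N}+f(x,y)\Big]\le\tau\Big).$$
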